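# The Complexity of Robustness Between Consistency Models for Transactions with Fixed Read and Write Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is robust against a consistency model X relative to a stronger model Y if it has the same traces under both. Beillahi, Bouajjani and Enea reduced this property to reachability, and gave sufficient conditions in terms of cycles in a static graph. We ask whether a graph test can be both exact and efficient when the read and write sets of all transactions are fixed. We answer this for the nine comparable pairs among causal consistency (CC), prefix consistency (PC), parallel snapshot isolation (PSI), snapshot isolation (SI) and serializability (SER). One normal form for violations gives an exact criterion for all nine. When every transaction runs once, in its own session, robustness of CC, PC and SI relative to SER is in logarithmic space, and the other six problems are coNP-complete. With sessions of length two, all nine are coNP-complete. When every session may be copied arbitrarily often, the seven problems with X ≠ PSI are in NL, and the other two remain coNP-complete. For templates whose variables are all typed parameters, all nine are in NL.

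## 1 Introduction

Databases offer transactions under several consistency models, and the weaker ones are cheaper to provide. An application written for a model Y can safely run under a weaker model X if the change creates no new trace. It is then *robust against X relative to Y*. We call the problem of deciding this X–Y.

Beillahi, Bouajjani and Enea [1] studied the case where Y is itself weaker than serializability. They reduce CC–PC and PC–SI to reachability under SER. Since reachability is expensive, they also give a proof method that looks for certain simple cycles in a graph of transactions. That method is not claimed to be complete, and its cost is not analyzed.

For SI–SER, a cycle test is known to be exact on a natural class of inputs. Fekete [11] characterized the robust sets of transactions with fixed read and write sets, and his criterion can be checked in polynomial time. Later algorithms for choosing isolation levels build on this result [18–20]. We ask whether it has a counterpart between two weak models: *once data and control flow are removed, is robustness just a graph search?*

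We consider the four models of [1] together with PSI [17], which also lies between CC and SI. Our first result is a normal form. Every non-robust workload has a violation that is a *fork*, meaning a serial prefix followed by two serial branches that do not see each other. Every fork is allowed by CC. For PC we require one branch to be a single transaction, for PSI we require the branches to write disjoint sets of variables, and for SI we require both. This gives an exact cycle criterion for every pair.

We then determine when the criterion can be checked efficiently.

| X–Y | One transaction per session | Arbitrary sessions | k sessions, size n | Replicated sessions | Templates |
|---|---|---|---|---|---|
| CC–SER, PC–SER, SI–SER | in L | coNP-complete | time 2^k·poly(n) | in NL | in NL |
| CC–PC, CC–PSI, CC–SI, PC–SI | coNP-complete | coNP-complete | time 2^k·poly(n) | in NL | in NL |
| PSI–SI, PSI–SER | coNP-complete | coNP-complete | co-W[1]-hard in k | coNP-complete | in NL |

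*Table 1. Robustness with fixed read and write sets. The input classes are defined in Section 3. Polynomial algorithms were known for SI–SER with one transaction per session [11] or per template [20].*

Thus every problem between two weak models is intractable already in Fekete's setting, unless P = NP. The hardness comes from comparing two weak models: CC–SER is in L there, although it is the conjunction of CC–PC, PC–SI and SI–SER. The tractability of SI–SER itself disappears once a session may contain two transactions. In the other direction, allowing unboundedly many clients restores tractability for all pairs with X ≠ PSI.

## 2 Overview

Write s ⇒ t when some variable is written only by s and read only by t. In a trace, t either sees this write or misses it. The first case gives a WR dependency from s to t, and the second an RW dependency from t to s.

**Robustness and forks.** Take three transactions with u ⇒ m, m ⇒ r and u ⇒ r. The triangle can be traversed in two directions. One gives the labels WR WR RW, which CC already forbids. The other gives WR RW RW, which SI allows. This workload is therefore robust against CC relative to SI, but not relative to SER.

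Now add a copy m′ of m. Run u and m on one branch, and m′ and r on the other. The cycle through u, m, m′, r has labels WR WW WR RW. It is allowed by CC, and by neither PC nor PSI.

**Hardness between weak models.** A cycle that separates two weak models has no two consecutive RW edges. It can therefore follow a chain c ⇒ m ⇒ d only from c to d. Chains behave like the arcs of a directed graph, and finding the two branches of a fork becomes the problem of finding two disjoint directed paths. Relative to SER, chains can be followed both ways, and one-way edges come only from sessions.

**Replication.** If sessions can be copied, the branches need not be disjoint, and it is enough to find a walk. PSI is the exception. Its branches must avoid each other's writes, and copying does not help with that.

## 3 Consistency Models

**Syntax.** A *workload* P is a finite set of transactions partitioned into *sessions*, which are the processes of [1]. Each session is totally ordered by the program order PO. A transaction t reads all variables in a finite set R(t), and then writes all variables in a finite set W(t). Values play no role. For a sequence A of transactions, W(A) is the union of their write sets. A workload is *flat* if every session has one transaction.

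**Semantics.** A *trace* of P consists of:

- a prefix of each session;
- for each variable x, a strict total order WW on the chosen writers of x, preceded by a fictitious initial writer;
- for each chosen t and each x ∈ R(t), a *source*, which is one of these writers of x other than t.

There is a WR edge from the source to t. There is an RW edge from t to every writer of x, other than t, that comes after the source in WW. The initial writer has no incoming edges, and we ignore it when discussing cycles.

A *cycle* is a nonempty closed walk, each edge of which has one of the labels PO, WR, WW, RW. It may repeat transactions, and its labels are read cyclically. The set Tr_X(P) consists of the traces without an X-forbidden cycle.

| X | A cycle is X-forbidden if |
|---|---|
| CC | it has no RW edge, or has exactly one RW edge and no WW edge |
| PC | no RW edge directly follows an RW or WW edge |
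| PSI | it has at most one RW edge |
| SI | no RW edge directly follows an RW edge |
| SER | always |

These are the known dependency-graph forms of the axiomatic models of [6]; see [7, 8] and [1, Lemmas 2 and 4]. We take them as definitions. The models are ordered by CC < PC < SI < SER and CC < PSI < SI. If X < Y, every X-forbidden cycle is Y-forbidden.

### 3.1 Robustness

Throughout, X < Y.

**Definition 1.** A workload P is *robust against X relative to Y* if Tr_X(P) = Tr_Y(P).

We consider two extensions to unboundedly many clients.

The *replicated* workload P^ω is robust if every workload made of finitely many copies of sessions of P is robust. Copies access the same variables as the original.

For *templates*, variables are divided into types, with infinitely many variables of each type. A template is a session whose read and write sets consist only of typed parameters. An *instance* replaces each parameter by one variable of its type, and different parameters may receive the same variable. A finite set of templates is robust if every workload made of finitely many instances, with repetitions allowed, is robust.

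## 4 Characterizing Robustness Using Forks

The *conflict graph* G(P) has the transactions as vertices. It has a PO edge from each transaction to the next one in its session. For distinct s and t, it has the following *conflict edges* from s to t on a variable x:

- WR, if x ∈ W(s) ∩ R(t);
- WW, if x ∈ W(s) ∩ W(t);
- RW, if x ∈ R(s) ∩ W(t).

Deleting the conflict edges of a cycle leaves PO paths, possibly single transactions. We call them the *segments* of the cycle.

**Definition 2.** An *(X,Y)-witness* is a Y-forbidden cycle of G(P) that traverses a nonempty sequence A of transactions and then a nonempty sequence B, such that:

- **(W0)** Different segments belong to different sessions.
- **(W1)** The edge from A to B is RW or WW. The edge from B to A is RW, on a variable that no transaction of B before the last one writes.
- **(W2)** If X ∈ {PC, SI}, then B has length one.
- **(W3)** If X ∈ {PSI, SI}, then W(A) ∩ W(B) = ∅.

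The two edges in (W1) are the *crossing edges*. By (W0), a witness is a simple cycle.

**Theorem 1.** A workload is robust against X relative to Y iff it has no (X,Y)-witness.

The proof uses three lemmas, proved in Appendix A.

A *fork* is a triple (I, A, B) of disjoint sequences of transactions such that IAB lists a prefix of each session in program order, and no session meets both A and B. In its trace, WW follows the order IAB. A transaction of I or A reads each variable from the last earlier writer in IA. A transaction of B reads from the last earlier writer in IB. If there is no such writer, the source is the initial one.

**Lemma 1.** The trace of a fork is allowed by CC. It is allowed by PC if |B| = 1, by PSI if W(A) ∩ W(B) = ∅, and by SI if both conditions hold.

**Lemma 2.** For every (X,Y)-witness with sequences A and B, there is a fork (I, A, B) whose trace has a Y-forbidden cycle.

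For the other direction we minimize a cycle. Give PO edges weight 0, WR and WW edges weight 1, and RW edges weight 2. We expand each PO edge of a trace into steps between consecutive transactions. This preserves weights and forbiddenness, and makes every cycle of the trace a cycle of G(P).

**Lemma 3.** Let Y ≠ CC, and let C be a Y-forbidden cycle of minimum weight in a trace τ.

(a) C satisfies (W0).

(b) Suppose that p and q lie on C, that τ has a WW edge from p to q, and that the part of C from p to q contains an RW edge. Then Y = PC, and the edge of C leaving q is RW.

*Proof of Theorem 1.* By Lemmas 1 and 2, a witness gives a trace in Tr_X(P) \ Tr_Y(P).

Conversely, let τ be such a trace, and let C be as in Lemma 3. Then C satisfies (W0) and is not X-forbidden. It remains to choose A and B.

*Case X = PC.* Some transaction r on C is entered by an RW or WW edge and left by an RW edge. Take B = (r), and let A be the rest of C.

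*Case X ∈ {PSI, SI}.* The cycle has two RW edges, which can be chosen consecutive if X = SI. Delete them to obtain A and B. If X = SI, let B be the single transaction between them.

Suppose that a transaction of A and a transaction of B write a common variable. Then τ has a WW edge from one to the other, and the corresponding part of C contains a deleted RW edge. Since Y ≠ PC, this contradicts Lemma 3(b). So (W3) holds. Condition (W1) follows, because the variable of the edge from B to A is in W(A).

*Case X = CC.* The cycle has an RW edge r → u, on some variable x, and at least one other RW or WW edge. Let B be the longest path of PO and WR edges on C that ends in r, and let A be the rest. Then A starts with u, and the edge from A to B is RW or WW.

Suppose that some w ≠ r in B writes x. If u precedes w in the order WW of x, then τ has an RW edge from r to w. Together with the part of B from w to r, it forms a CC-forbidden cycle, which is impossible. So w precedes u. By Lemma 3(b), Y = PC and the edge leaving u is RW. That edge directly follows the RW edge r → u, so C is not PC-forbidden, a contradiction. Hence (W1) holds. ∎

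Let G^ω(P) be defined like G(P), but with conflict edges also allowed from a transaction to itself. A *loose witness* is a cycle of G^ω(P) that satisfies Definition 2 except possibly (W0). The sequences A and B may then contain repetitions.

**Corollary 1.** Robustness of a workload is in coNP. Moreover, P^ω is robust iff P has no loose witness.

*Proof.* A witness is a simple cycle, so it can be guessed and checked in polynomial time. A witness among copies of the sessions of P projects to a loose witness. Conversely, a loose witness becomes a witness when each segment is placed in a copy of its own. ∎

**Remark 1.** Adding values and `assume` statements to a workload, without changing its read and write sets, only removes traces. The absence of a witness therefore proves robustness of every such program. By Theorem 1, no sound test that uses only the sessions and these sets accepts more programs.

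## 5 Robustness Against CC or PC Relative to a Weak Model

**Theorem 2.** CC–PC, CC–SI, CC–PSI and PC–SI are coNP-complete, even for flat workloads.

We reduce from the following problem, which is NP-complete [12]. Given a directed graph H and distinct vertices a₁, b₁, a₂, b₂, decide whether there are vertex-disjoint paths from a₁ to b₁ and from a₂ to b₂. We call such a pair a *linkage*. We may assume that H has no loops, that no arc enters a₁ or a₂, and that no arc leaves b₁ or b₂.

To *add s ⇒ t* means to put a fresh variable in W(s) and in R(t). A *link* from c to d is a path through fresh transactions with prescribed labels. A WR step from s to t is created by adding s ⇒ t, and an RW step by adding t ⇒ s. We use three kinds of links.

| Kind | Labels forwards | Labels backwards |
|---|---|---|
| plain | WR WR | RW RW |
| first | WR WR RW | WR RW RW |
| second | RW WR WR | RW RW WR |

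In the workloads of this section, two transactions share at most one variable. Each variable either comes from some s ⇒ t, or has two writers and no reader.

**Lemma 4.** In these workloads every witness has length at least three. If Y ≠ SER, a witness that uses an edge of a link traverses the whole link forwards.

*Proof.* A cycle of length two has labels WR RW or WW WW, and violates (W1). An inner transaction of a link has exactly two neighbors, so a longer simple cycle traverses links entirely. A backward traversal contains RW RW, which no Y-forbidden cycle does when Y ≠ SER. ∎

*Proof of Theorem 2.* Membership is Corollary 1. In each case we build a flat workload that has a witness iff H has a linkage. It has a transaction for each vertex of H.

**CC–PC and CC–SI.** Add a plain link for each arc of H. Add a₁ ⇒ b₂ and a₂ ⇒ b₁.

Given a linkage, let A and B follow its two paths. The crossing edges b₁ → a₂ and b₂ → a₁ are RW, and each follows a WR edge. The cycle is thus PC-forbidden, and hence SI-forbidden. Condition (W1) holds because each variable has one writer.

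Conversely, take a witness. There are no WW edges, so both crossing edges are RW. By Lemma 4 they lie outside links, so they are b₁ → a₂ and b₂ → a₁. Deleting them leaves disjoint paths from a₁ to b₁ and from a₂ to b₂. Every edge outside the links joins an endpoint of one path to an endpoint of the other. Both paths therefore consist of forward links, and give a linkage.

**CC–PSI.** Use the same workload, but replace a₂ ⇒ b₁ by a fresh variable that a₂ and b₁ both write.

A linkage gives a witness as before. The edge b₁ → a₂ is now WW, so the cycle has one RW edge and is PSI-forbidden.

Conversely, a witness has exactly one RW edge, and by Lemma 4 it is b₂ → a₁. The other crossing edge is WW, so it joins a₂ and b₁. No forward link enters a₂, so this edge is b₁ → a₂. We obtain a linkage as above.

**PC–SI.** Add:

- a link of the first kind for each arc of H − {a₂, b₂};
- a link of the second kind for each arc of H − {a₁, b₁};
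- a plain link from b₁ to a₂, called the *bridge*;
- a transaction r with a₁ ⇒ r, and a fresh variable that r and b₂ both write.

Given a linkage, let A follow its first path by links of the first kind, then the bridge, and then its second path by links of the second kind. Let B = (r). Starting at r, the labels have the form

RW (WR WR RW)⁺ WR WR (RW WR WR)⁺ WW.

No two RW edges are consecutive, so this is a witness.

Conversely, in a witness B is one transaction, left by an RW edge. Since the cycle is SI-forbidden, that transaction is entered by a WW edge, so it is r or b₂. The only RW edges leaving b₂ start backward links. Hence B = (r), and A is a simple path of forward links from a₁ to b₂.

The first link of A is of the first kind, and its last link is of the second kind. A link of the second kind cannot directly follow one of the first kind, since this would give RW RW. So A uses the bridge, and it does so once because it is simple. All other links correspond to arcs of H. The parts of A before and after the bridge therefore give a linkage. ∎

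## 6 Robustness Relative to SER

**Theorem 3.**

(a) For flat workloads, CC–SER, PC–SER and SI–SER are in L.

(b) For every X < SER, the problem X–SER is coNP-complete, even if sessions have length at most two and each variable has one writer and one reader.

Theorem 1 of [1] reduces CC–PC to CC–SER by splitting each transaction into a reading and a writing part. This creates sessions of length two, which is why part (a) does not carry over to CC–PC.

*Proof.* (a) In a flat workload, (W0) says that the cycle is simple. Each conflict edge has a reverse edge with some label. Let U be the underlying undirected graph of G(P). Undirected connectivity is in L [15].

A (PC,SER)-witness exists iff there are transactions r, u, v, with u, v ≠ r, such that:

- R(r) meets W(u);
- W(r) meets R(v) ∪ W(v);
- u and v are equal or connected in U − r.

For SI, we additionally delete all transactions whose write set meets W(r), and require u and v to remain. This recovers Fekete's criterion [11].

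For CC, call a simple path t₀ … t_m of U *long* if m ≥ 2 and some x ∈ W(t₀) ∩ R(t_m) is written by none of t₁, …, t_{m−1}. We claim that a (CC,SER)-witness exists iff there is a (PC,SER)-witness or a long path.

A (CC,SER)-witness with |B| = 1 is a (PC,SER)-witness. If |B| ≥ 2, let x be the variable of the edge from B to A. The part of the cycle from the last writer of x in A to the end of B is a long path.

Conversely, a (PC,SER)-witness is a (CC,SER)-witness. Consider a long path. If some step t_j → t_{j+1} can be labeled RW or WW, take A = t₀ … t_j and B = t_{j+1} … t_m, and close the cycle by the RW edge on x. Otherwise every step is WR, so every reversed step is RW. The cycle t_m → … → t₀ → t_m is then a witness with B = (t₁).

To detect a long path, enumerate x, t₀, t_{m−1} and t_m. Then test whether t₀ and t_{m−1} are connected after deleting t_m and all writers of x other than t₀.

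(b) We again reduce from the linkage problem. For each vertex c of H, create a session in which c² precedes c¹. We say that cⁱ lies in *layer* i. A *one-way link* from s to t is a fresh session (m, m′) with s ⇒ m and m′ ⇒ t. Add:

- one-way links from c¹ to d¹ and from c² to d², for each arc (c, d);
- a one-way link from b₁¹ to a₂², called the bridge;
- a transaction r in its own session, with a₁¹ ⇒ r and r ⇒ b₂².

Given a linkage, let A follow its first path in layer 1, then the bridge, and then its second path in layer 2. Let B = (r). The paths are disjoint, so (W0) holds. Each variable has one writer, so (W3) holds. This is an (SI,SER)-witness, and hence an (X,SER)-witness for every X.

Conversely, take an (X,SER)-witness for any X. All cycles of length two have labels WR RW, so the witness has length at least three. In a one-way link from s to t, the only edge entering m comes from s, and the only edge leaving m′ goes to t. A simple cycle of length at least three therefore uses neither of the RW edges m → s and t → m′.

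There are no WW edges, so the crossing edges are the two remaining RW edges, r → a₁¹ and b₂² → r. The rest of the cycle is a simple path from a₁¹ to b₂², made of one-way links and PO edges c² → c¹.

Only the bridge leads from layer 1 to layer 2, and the path can use it only once. So the path crosses the bridge and never returns to layer 1. In particular it uses no edge c² → c¹. If it contained both c¹ and c², they would be different segments of one session, contrary to (W0). Its parts in the two layers thus give a linkage. ∎

## 7 Robustness Against PSI

**Theorem 4.** PSI–SI and PSI–SER are coNP-hard for flat workloads, and also for replicated flat workloads. For arbitrary workloads, their complements are W[1]-hard when parameterized by the number of sessions.

The two branches of a PSI witness cannot be joined by a write conflict, so they behave like two mutually induced paths. Our gadget follows an idea of Bienstock [5], in which two paths are forced to make the same choices.

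*Proof.* Let K be a graph whose vertices are partitioned into nonempty cliques V₁, …, V_k, with k ≥ 1. Deciding whether K has an independent set of size k is NP-complete, and W[1]-hard in k [10, Chapter 13].

Define an undirected graph K′. For α ∈ {1,2}, it has vertices h₀^α, …, h_k^α, and a vertex v^α for each vertex v of K. Its edges join:

- v^α to h_{i−1}^α and to h_i^α, for each v ∈ V_i;
- u^α to v^β, for each edge uv of K and all α, β ∈ {1,2}.

The transactions are the vertices of K′. Each edge of K′ is a variable written by its two endpoints, so every transaction writes something. The only reads come from adding h₀¹ ⇒ h_k² and h₀² ⇒ h_k¹.

We use two arrangements into sessions. The first is flat. In the second, each set {v^α : v ∈ V_i} is one session, in any order, and each h_i^α is alone. This gives 4k + 2 sessions. Since each V_i is a clique, all PO edges run along edges of K′.

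Suppose that v₁, …, v_k are independent, with v_i ∈ V_i. Take as A and B the paths

h₀^α v₁^α h₁^α … v_k^α h_k^α, for α = 1, 2,

with all edges labeled WW. No edge of K′ joins the two paths, so their write sets are disjoint. The crossing edges are RW and are not consecutive. In both arrangements this is a (PSI,SI)-witness, and hence a (PSI,SER)-witness.

For the converse it suffices to consider a loose (PSI,SER)-witness, since every witness in question is one. By (W3), A and B share no transaction and no edge of K′ joins them. Both crossing edges are therefore RW. They are different, because A and B start at different transactions.

So one of A, B runs from h₀¹ to h_k¹, and the other from h₀² to h_k². Every WR or RW edge joins an endpoint of one to an endpoint of the other. Apart from loops, both are therefore walks in K′. Extract simple paths Q₁ and Q₂ from them, with Q_α running from h₀^α to h_k^α. No edge of K′ joins Q₁ to Q₂.

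We show by induction on i ≤ k that there are v₁ ∈ V₁, …, v_i ∈ V_i such that each Q_α begins with

h₀^α v₁^α h₁^α … v_i^α h_i^α.

Assume this for some i < k. The next vertex of Q_α is some w^α with w ∈ V_{i+1}, or with i ≥ 1 and w ∈ V_i \ {v_i}. In the latter case w^α is adjacent to v_i^{3−α} on the other path, which is impossible. So both paths choose a vertex of V_{i+1}. As V_{i+1} is a clique, they choose the same vertex v_{i+1}.

Every neighbor of v_{i+1}^α, other than h_i^α and h_{i+1}^α, is also adjacent to v_{i+1}^{3−α}. Hence Q_α continues to h_{i+1}^α, which completes the induction.

Finally, no v_i¹ is adjacent to any v_j², so v₁, …, v_k are independent. Theorem 1 and Corollary 1 now give all three claims. ∎

## 8 Checking Robustness Using Conflict Graphs

The remaining upper bounds in Table 1 come from one search procedure.

**Theorem 5.**

(a) If X ≠ PSI, robustness of a workload of size n with k sessions is decidable in time 2^k·poly(n).

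(b) Robustness of replicated workloads is in NL if X ≠ PSI, and in coNP if X = PSI.

(c) Robustness of sets of templates is in NL for all nine pairs.

Say that a set Z of variables *separates* a loose witness if W(A) ⊆ Z and W(B) ∩ Z = ∅.

**Lemma 5.** For X ≠ PSI, the existence of a loose witness is decidable in NL. For X = PSI, the same holds for loose witnesses separated by a given set Z.

*Proof.* Guess the last transaction r of B and a variable x ∈ R(r). Follow an RW edge on x from r, and continue walking in G^ω(P). The walk starts in phase A, switches to phase B along a later RW or WW edge, and may stop at r in phase B. Store r, x, the current transaction, the phase and the last label. The conditions are checked as follows.

- For Y ∈ {PC, SI}, check each pair of consecutive labels, including the last label followed by the initial RW. For Y = PSI, allow no further RW edge.
- For (W1), do not continue in phase B from a transaction that writes x.
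- For (W2), stop immediately after switching phase.
- For (W3), use Z if X = PSI. If X = SI, check that no transaction of phase A writes a variable of W(r).

This takes logarithmic space. ∎

*Proof of Theorem 5.* We use the fact that NL is closed under complement.

(a) Run the search of Lemma 5 on G(P). Also store the set of sessions entered by conflict edges, and reject if one is entered twice. Each segment starts after exactly one conflict edge, so this enforces (W0). There are 2^k·poly(n) configurations, which we explore deterministically.

(b) Combine Corollary 1 and Lemma 5. For X = PSI, first guess Z. Every loose witness is separated by Z = W(A).

(c) We reduce to a polynomial number of instances, adapting the instantiation argument of [18]. Take a witness in a workload of instances. Let x and y, possibly equal, be the variables of its crossing edges. For each type F, choose two further variables α_F and β_F.

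Each segment lies in A or in B, and has an instance to itself. Choose a parameter of that instance responsible for the conflict edge entering the segment, and one responsible for the edge leaving it. These parameters keep their values if the values lie in {x, y}. Every other parameter, including a chosen one with another value, is reassigned according to its type F. It receives α_F if the segment is in A, and β_F if it is in B.

The crossing edges survive this change. So does every conflict edge inside A or B, because the parameters at its two ends still receive the same variable. No new write to x or y appears, and these are the only variables that A and B can now share. The cycle is therefore still a witness. If X = PSI, it is separated by a set consisting of all α_F and a subset of {x, y}.

Let P_{x,y} contain all instances of the following form. At most two parameters take values in {x, y}, and the others either all take the values α_F or all take the values β_F. This workload has polynomial size. Up to renaming, it depends only on the types of x and y and on whether x = y, and it is computable from these in logarithmic space.

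Guess this information and, for X = PSI, the subset of {x, y}. Then apply Lemma 5 to P_{x,y}. We have shown that this succeeds whenever the templates are not robust. Conversely, by Corollary 1, a loose witness of P_{x,y} gives a non-robust workload of instances. ∎

## 9 Related Work

Robustness between weak transactional models is studied for general programs in [1], building on reductions for SI–SER and CC–SER [2, 3]. Conrado et al. [9] prove a PSPACE bound for a broad class of memory models, relative to sequential consistency. These works handle data and control flow. Our lower bounds need neither, and our exact algorithms apply only to fixed read and write sets.

Bernardi and Gotsman [4] give static sufficient conditions for robustness against CC, PC, PSI and SI relative to SER. Cerone and Gotsman [7] give one for PSI–SI, and [1, Section 6] gives such conditions for CC–PC and PC–SI. Theorem 1 is necessary as well as sufficient for the workloads considered here. By Theorems 2 and 4, a sound polynomial-time test between two of our weak models must reject some robust flat workloads, unless P = NP.

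The closest exact results come from database theory. They cover SI [11], lock-based Read Uncommitted and Read Committed [13], multiversion Read Committed with templates [18], and mixtures of multiversion levels [19, 20]. Lock-based Read Committed is already known to give a coNP-complete problem [13]. All these results are relative to serializability and have no sessions. Their counterexamples are split schedules, in which a transaction is interrupted while others run. Forks with |B| = 1 are of this kind, while CC and PSI need two long branches. The templates of [18, 20] also distinguish the attributes of a row, which ours do not.

Shortening a cycle until it visits each session once goes back to Shasha and Snir [16]. The use of directed disjoint paths to prove hardness of simple paths with label constraints goes back to Mendelzon and Wood [14]. The additional difficulty in Sections 5 and 6 is that every conflict provides edges in both directions, and that all unintended cycles must be excluded.

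## A Proofs for Section 4

*Proof of Lemma 1.* All PO, WR and WW edges go forwards in the order IAB. An RW edge from s to t goes backwards only if t is a writer that lies after the source of s and before s. By the choice of sources, this forces s ∈ B and t ∈ A.

Every cycle has a backward edge, and no edge leads from A or B into I. So every cycle avoids I, contains an RW edge from B to A, and contains an edge from A to B. An edge from A to B is not PO, since no session meets both. It is not WR, since B does not read from A. It is therefore RW or WW, and the cycle is not CC-forbidden.

If |B| = 1, the backward edge directly follows an edge from A to B, so the cycle is not PC-forbidden. If W(A) ∩ W(B) = ∅, every edge from A to B is RW, so the cycle is not PSI-forbidden. If both conditions hold, the cycle has two consecutive RW edges and is not SI-forbidden. ∎

*Proof of Lemma 2.* The crossing edges are conflict edges, so each segment lies inside A or inside B. Let I list, session by session, the transactions that precede a segment in its session. By (W0), (I, A, B) is a fork. We check how each edge s → t of the witness appears in its trace.

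Consider first the edge from B to A, on a variable x. By (W1), s reads x from I or from the initial writer. Since t ∈ A writes x, the trace has an RW edge from s to t.

For every other edge, s precedes t in IAB.

- A PO or WW edge is present by definition.
- An RW edge is present because the source of s precedes s, and hence precedes the writer t.
- For a WR edge, s and t lie in the same branch. The source of t is either s or a later writer s′ of the same variable. In the second case the trace has a WW edge from s to s′ and a WR edge from s′ to t.

The trace thus has a cycle with the labels of the witness, except that some WR labels are replaced by WW WR. This changes neither the number of RW edges nor the label before any of them. Since Y ≠ CC, the cycle is Y-forbidden. ∎

*Proof of Lemma 3.* Two facts follow directly from the table in Section 3, for Y ≠ CC.

1. Replacing part of a Y-forbidden cycle by a nonempty PO path leaves it Y-forbidden.
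2. The same holds for replacement by a WW edge, unless Y = PC and the next edge is RW.

(a) Suppose that two segments belong to one session. Let f₁, f₂ be their first transactions and l₁, l₂ their last.

If f₁ strictly precedes l₂ in PO, replace the part of C from the start of the first segment to the end of the second by a PO path. This removes a conflict edge and lowers the weight, contradicting minimality by fact 1. The case where f₂ strictly precedes l₁ is symmetric.

Otherwise l₂ ≤ f₁ ≤ l₁ ≤ f₂ ≤ l₂, so both segments consist of the same single transaction t. Split C at these two occurrences of t into two cycles. Both have positive weight, so both are lighter than C. It remains to show that one of them is Y-forbidden.

For Y ∈ {PSI, SER}, both are. For Y ∈ {PC, SI}, let e_i and g_i be the labels entering and leaving the i-th occurrence of t. The only new pairs of consecutive labels are (e₂, g₁) in one cycle and (e₁, g₂) in the other.

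Put S = {RW, WW} for PC and S = {RW} for SI. A cycle is Y-forbidden iff it has no consecutive pair (e, g) with e ∈ S and g = RW. If neither new cycle were Y-forbidden, we would have g₁ = RW and e₁ ∈ S. But (e₁, g₁) is a consecutive pair of C, a contradiction.

(b) The part of C from p to q has weight at least 2, and the WW edge from p to q has weight 1. By minimality, replacing that part by this edge cannot give a Y-forbidden cycle. Fact 2 gives the claim. ∎
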